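\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KM}{\mathrm{KM}}
\newcommand{\EZ}{\mathrm{EZ}}
\allowdisplaybreaks

\begin{document}

\title{When does expected utility price like Epstein--Zin?\\
General equilibrium for Kihlstrom--Mirman preferences in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
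\maketitle

\begin{abstract}
Kihlstrom--Mirman preferences separate risk aversion from intertemporal substitution within expected utility, at the cost of dynamic inconsistency. We ask whether a consistent planner with CRRA-CES preferences of this kind prices assets as an Epstein--Zin agent does. For every It\^o endowment with suitable moments in a Brownian filtration, the exchange economy has exactly one equilibrium in wealth-proportional strategies, and we find it in closed form. If the elasticity of substitution is not one, its prices are the Epstein--Zin prices exactly when the Epstein--Zin timing premium is constant, whatever its level. This holds for an interval of risk aversions exactly when the discounted utility flow is a time-changed geometric Brownian motion. For economies driven by an elliptic diffusion on a torus, we let growth, risk and discounting become small and risk aversion large. The prices of risk of the two models then merge, while the timing premium stays positive if consumption has permanent shocks. The leading fluctuations of the two wealth-consumption ratios are given by the tangent and the secant of one log-eigenfunction. Finally, outside the time-additive and unit-elasticity cases, no monotone utility function generates Kihlstrom--Mirman prices in all economies.
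\end{abstract}

\section{Introduction}

Consider an agent who ranks consumption plans at time $t$ by
\begin{equation}\label{eq:intro}
\E_t\left[\Phi\left(\int_t^\infty e^{-\delta(s-t)}u(c_s)\,ds\right)\right].
\end{equation}
These preferences go back to Kihlstrom and Mirman (1974), and we call them KM preferences. Like the recursive utility of Epstein and Zin (1989), henceforth EZ, they allow risk aversion and the elasticity of intertemporal substitution (EIS) to be chosen separately. Unlike recursive utility, they attach no value to the early resolution of a given consumption risk. The difference is large. Epstein, Farhi and Strzalecki (2014) found that the EZ agent of Bansal and Yaron (2004) would give up 20 to 30 percent of lifetime consumption to learn the future early. This fraction is the \emph{timing premium}, and its size is a standing objection to the long-run risk model.

KM preferences are dynamically inconsistent, and Kihlstrom (2009) proposed to combine them with consistent planning. De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2024), henceforth DDHS, developed this theory in continuous time. They found numerically that KM and EZ agents behave almost identically in a Black--Scholes market. The revised version of their paper shows that the portfolios differ in a Heston market. A basic question is thus open: can an expected utility agent generate the asset prices for which recursive utility is used, and if so, when?

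We study this question for CRRA-CES preferences, Brownian information and wealth-proportional strategies. Our first result solves the exchange economy for every It\^o endowment that satisfies a moment condition (Theorem~\ref{th:eq}). The equilibrium is unique, and the wealth-consumption ratio is a quotient of two conditional moments of lifetime utility. No Markov structure is needed and no fixed point has to be found.

We then determine when the two models agree exactly. If the EIS is not one, they agree if and only if the timing premium is constant (Theorem~\ref{th:premium}). The economies in which they agree for an interval of risk aversions are the time changes of the economy with i.i.d.\ growth (Theorem~\ref{th:class}). When the EZ agent prefers early resolution, this class contains economies with any timing premium in $(0,1)$ and any It\^o wealth-consumption ratio that is bounded above and away from zero. The agreement cannot be universal. Outside the time-additive and unit-EIS cases, KM prices contain revealed preference cycles (Theorem~\ref{th:cycle}).

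Our last result concerns all economies driven by an elliptic diffusion on a torus, at any fixed EIS, under two inequalities that keep utility finite (Theorem~\ref{th:markov}). As growth, risk and discounting become small and risk aversion becomes large, the two models have the same limiting prices of risk. The timing premium has an explicit limit, which is positive if consumption has permanent shocks. In this regime, the prices of long-run risks therefore need no preference for early resolution. We also compute the leading difference between the models. For small shocks to volatility, valuations move twice as much under expected utility.

\paragraph*{Related literature.}
The closest work is Kihlstrom (2009), who studies a discrete-time Lucas economy with i.i.d.\ growth, and DDHS, who study portfolio choice and whose auxiliary moments we use.\footnote{We know of, but have not seen, an unpublished manuscript by Gollier and Kihlstrom on asset pricing with non-recursive preferences. It may contain discrete-time pricing formulas related to Theorem~\ref{th:eq}.} Eden (2005) considers asset prices under a related non-separable expected utility. Our equilibrium notion adapts that of Ekeland and Pirvu (2008); see also Bj\"ork, Khapko and Murgoci (2021). The use of linear strategies in an exchange economy follows Luttmer and Mariotti (2003), who treat non-geometric discounting.

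Andries, Eisenbach and Schmalz (2024), Kubler, Selden and Wei, and Stanca (2023) weaken the link between risk pricing and timing attitudes in other ways, without staying in expected utility. Principal eigenfunctions enter the study of recursive utility in Hansen and Scheinkman (2009, 2012) and Borovi\v{c}ka and Stachurski (2020). Scaling risk aversion inversely with the size of shocks is as in Borovi\v{c}ka and Hansen (2014). The EZ half of Theorem~\ref{th:markov} is a standard vanishing-discount argument (Fleming and McEneaney, 1995); the new part is the KM half. Theorem~\ref{th:class} uses the identity of Dufresne (1990). Theorem~\ref{th:cycle} uses Ville cycles (Hurwicz and Richter, 1979). Revealed preference for other inconsistent agents is studied by Echenique and Tserenjigmid (2023).

\paragraph*{Structure of the paper.}
Section~\ref{sec:pref} describes the two preference models, and Section~\ref{sec:ge} solves the KM economy. Section~\ref{sec:exact} treats exact equivalence, Section~\ref{sec:markov} treats Markov economies, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

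\section{Kihlstrom--Mirman preferences}\label{sec:pref}

Let $(\mathcal F_t)_{t\ge0}$ be the augmented filtration of a $d$-dimensional Wiener process $W$, and write $\E_t$ for conditional expectation. Fix a risk aversion $\alpha>0$ with $\alpha\ne1$, a discount rate $\delta>0$, and an EIS $1/(1-\rho)$ with $\rho<1$. Put
\[
\gamma=1-\alpha,\qquad \varphi(x)=\frac{x^\rho-1}{\rho},\qquad \theta=\frac\gamma\rho .
\]
When $\rho=0$ we set $\varphi=\log$ and do not use $\theta$. For a positive plan $c$, define the lifetime index $C_t$ and the KM utility $J_t$ by
\begin{equation}\label{eq:KM}
\varphi(C_t)=\delta\int_t^\infty e^{-\delta(s-t)}\varphi(c_s)\,ds,\qquad J_t=\frac1\gamma\,\E_t[C_t^\gamma].
\end{equation}
Up to a positive factor, this is the infinite-horizon form of the CRRA-CES functional of DDHS. It is time-additive when $\gamma=\rho$. The index is increasing and homogeneous of degree one in $c$. It is not adapted, but it is absolutely continuous:
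\begin{equation}\label{eq:g}
d\log C_t=g_t\,dt,\qquad g_t=-\delta\varphi(c_t/C_t),\qquad \delta-\rho g_t=\delta(c_t/C_t)^\rho .
\end{equation}

From now on the endowment $c$ is a positive It\^o process. For $q\in\R$ we use the condition
\begin{itemize}
\item[(A$_q$)] $0<C_0<\infty$ a.s., and for each $T$ the variable $\sup_{t\le T}C_t^q(1+|g_t|)$ belongs to $L^p$ for some $p>1$.
\end{itemize}

\begin{lemma}\label{lem:mom}
Suppose that $\E\sup_{t\le T}c_t^j<\infty$ for all $T$ and all $j\in\R$. If $\rho\ne0$ and $\E[(C_0^\rho)^{\bar\theta}]<\infty$ for some $\bar\theta>0$, then (A$_q$) holds whenever $q/\rho<\bar\theta$. If $\rho=0$ and $\int_0^\infty e^{-\delta s}|\log c_s|\,ds$ has all exponential moments, then (A$_q$) holds for all $q$.
\end{lemma}

Under (A$_q$), set $K_t(q)=\E_t[C_t^q]$ and $\bar g_t(q)=\E_t[C_t^qg_t]/K_t(q)$. By \eqref{eq:g}, the process $K(q)-q\int K(q)\bar g(q)\,dt$ is a martingale. Hence $K(q)$ is a positive It\^o process, and
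\begin{equation}\label{eq:K}
\frac{dK_t(q)}{K_t(q)}=q\,\bar g_t(q)\,dt+\sigma^K_t(q)\cdot dW_t,\qquad
\delta-\rho\,\bar g_t(q)=\delta c_t^\rho\,\frac{K_t(q-\rho)}{K_t(q)} .
\end{equation}
We omit the argument when $q=\gamma$.

\paragraph*{Recursive utility and the timing premium.}
An \emph{EZ utility} of $c$, in consumption units, is a positive It\^o process $v$ such that
\begin{equation}\label{eq:EZ}
\frac{d(v_t^\gamma)}{v_t^\gamma}=\gamma\,g^{\EZ}_t\,dt+\sigma^V_t\cdot dW_t,\qquad g^{\EZ}_t=-\delta\varphi(c_t/v_t),
\end{equation}
for some $\sigma^V$ (Duffie and Epstein, 1992a). Our results apply to any such solution, so no transversality condition has to be chosen. If all risk were resolved just after $t$, the EZ agent would have utility $K_t^{1/\gamma}$. The timing premium is therefore
\begin{equation}\label{eq:Pi}
\Pi_t=1-v_t/K_t^{1/\gamma}.
\end{equation}
The corresponding premium of the KM agent is zero.

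\section{General equilibrium}\label{sec:ge}

\subsection{Setup}

Markets are complete, with short rate $r$ and vector of prices of risk $\kappa$. Both are progressive, and $r$ and $|\kappa|^2$ are locally integrable. A \emph{price system} $(r,\kappa,P)$ also specifies the price of the claim to the endowment. This is a positive It\^o process with
\begin{equation}\label{eq:P}
dP_t+c_t\,dt=P_t(r_t+\sigma^P_t\cdot\kappa_t)\,dt+P_t\,\sigma^P_t\cdot dW_t .
\end{equation}
The pricing kernel is given by $d\xi_t=-\xi_t(r_t\,dt+\kappa_t\cdot dW_t)$ and $\xi_0=1$.

A \emph{strategy} $\mathbf u=(\pi,m)$ consists of a progressive vector of risk exposures and a positive progressive consumption-wealth ratio, with $|\pi|^2$ and $m$ locally integrable. It may depend on the whole history of $W$, but not on wealth. Wealth follows
\[
dX_t=X_t(r_t+\pi_t\cdot\kappa_t-m_t)\,dt+X_t\,\pi_t\cdot dW_t,
\]
and consumption is $m_tX_t$. Markets clear under $\hat{\mathbf u}=(\sigma^P,\hat m)$ with $\hat m=c/P$. We call $\mathbf u$ a \emph{perturbation} of $\hat{\mathbf u}$ if
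\[
\pi-\sigma^P,\qquad(\pi-\sigma^P)\cdot(\kappa-\sigma^P),\qquad m-\hat m,\qquad\log(m/\hat m)
\]
are bounded. The first three conditions say that the drift and volatility of log wealth, and the consumption rate, change by bounded amounts. Let $\mathbf u_h$ equal $\mathbf u$ on $[t,t+h)$ and $\hat{\mathbf u}$ afterwards. We evaluate $J_t$ at wealth $X_t=P_t$; by homogeneity the level does not matter.

\begin{definition}\label{def:eq}
A price system is a \emph{KM equilibrium} if, for every perturbation $\mathbf u$ and almost every $t$,
\[
\frac1h\big(J_t(\mathbf u_h)-J_t(\hat{\mathbf u})\big)^+\longrightarrow0\quad\text{in probability as }h\downarrow0 .
\]
\end{definition}

The \emph{EZ prices} associated with $v$ are the usual utility-gradient prices (Duffie and Epstein, 1992b; Duffie and Skiadas, 1994):
\begin{equation}\label{eq:EZprices}
c/P=\delta-\rho g^{\EZ}=\delta(c/v)^\rho,\qquad\kappa=\sigma^P-\sigma^V,
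\end{equation}
with $r$ determined by \eqref{eq:P}.

\subsection{Informal arguments}

Later selves consume in proportion to their wealth. One more percent of wealth thus raises all future consumption by one percent, so the marginal utility of wealth is $K_t/P_t$. By \eqref{eq:KM}, the marginal utility of current consumption is $\delta c_t^{\rho-1}K_t(\gamma-\rho)$. Equating the two gives $P$. The prices of risk should be minus the volatility of $K/P$. In general equilibrium $K$ is a known functional of the endowment, so these conditions leave nothing to solve.

\subsection{The equilibrium theorem}

\begin{theorem}\label{th:eq}
Assume (A$_\gamma$) and (A$_{\gamma-\rho}$). Then there is exactly one KM equilibrium, up to null sets, and it has the following properties.
\begin{itemize}
\item[(R1)] The wealth-consumption ratio and the prices of risk are
\begin{equation}\label{eq:KMprices}
\frac{P_t}{c_t}=\frac1{\delta-\rho\bar g_t}=\frac{\E_t[C_t^\gamma]}{\delta\,\E_t[C_t^\gamma(c_t/C_t)^\rho]},\qquad\kappa_t=\sigma^P_t-\sigma^K_t .
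\end{equation}
\item[(R2)] Up to a constant factor, the pricing kernel is
\[
c_t^{\rho-1}\,\E_t[C_t^{\gamma-\rho}]\,\exp\Big(-\delta t-(\gamma-\rho)\int_0^t\bar g_s\,ds\Big).
\]
\item[(R3)] If $\sigma^K$ is bounded and $c/P$ is bounded away from zero, then $P_0=\E\int_0^\infty\xi_tc_t\,dt$.
\end{itemize}
\end{theorem}

\begin{remark}
Uniqueness needs no transversality condition. The moments $K(\gamma-j\rho)$, $j\ge0$, are the counterparts of the infinite hierarchy in DDHS, and prices involve only the first two.
\end{remark}

\section{Exact equivalence with Epstein--Zin prices}\label{sec:exact}

\subsection{The role of the timing premium}

\begin{theorem}\label{th:premium}
Assume (A$_\gamma$) and (A$_{\gamma-\rho}$), and let $v$ be an EZ utility. If $\Pi$ is constant, then the KM and EZ prices $(r,\kappa,P)$ coincide. If $\rho\ne0$, the converse also holds.
\end{theorem}

The two models can thus be told apart only through movements in the timing premium. Its level is irrelevant.

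\begin{example}
Let $\rho=0$ and consider the Gaussian long-run risk model
\[
d\log c_t=(\mu+x_t)\,dt+\sigma\,dW^1_t,\qquad dx_t=-bx_t\,dt+\sigma_x\,dW^2_t,\qquad b>0 .
\]
Put $s^2=\sigma^2+\sigma_x^2/(b+\delta)^2$. Given $\mathcal F_t$, the variable $\log C_t$ is Gaussian with variance $s^2/(2\delta)$, and $\log v_t=\E_t[\log C_t]+\gamma s^2/(2\delta)$ solves \eqref{eq:EZ}. Hence $\Pi=1-\exp(\gamma s^2/(4\delta))$, as in Epstein, Farhi and Strzalecki (2014). Take the monthly values $\sigma=0.0078$, $\sigma_x=0.044\,\sigma$, $b=0.021$, $\delta=0.002$ and $\alpha=10$. The timing premium is then $27$ percent, and yet all prices are exactly those of an expected utility agent.
\end{example}

\subsection{Classification}

Fix $\rho\ne0$ and $\delta$, and write $H_t=\delta e^{-\delta t}c_t^\rho$ for the discounted utility flow. We say that \emph{equivalence holds at} $\gamma\in(-\infty,1)\setminus\{0\}$ if the KM prices for this $\gamma$ are the prices of some EZ utility with the same parameters.

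\begin{theorem}\label{th:class}
Let $\rho\ne0$. Assume that, for some $\bar\theta>0$, condition (A$_q$) holds for all $q$ in $I=\{q:q/\rho<\bar\theta\}$. The following are equivalent.
\begin{itemize}
\item[(i)] Equivalence holds at infinitely many $\gamma$ in a compact subset of $I$.
\item[(ii)] Equivalence holds at every $\gamma\in I$ with $\gamma<1$ and $\gamma\neq0$.
\item[(iii)] There are constants $L_0$ and $\eta\ge0$, an $(\mathcal F_t)$-Brownian motion $B$, and a positive continuous adapted process $n$ with $\int_0^\infty n_t\,dt=\infty$, such that
\begin{equation}\label{eq:tc}
H_t=n_te^{L_t},\qquad L_t=L_0-\int_0^tn_s\,ds+\eta\int_0^t\sqrt{n_s}\,dB_s .
\end{equation}
\end{itemize}
In that case, if $\eta>0$ and $k=2/\eta^2$, then
\begin{equation}\label{eq:tcprices}
\frac{c_t}{P_t}=\frac{k-\theta}{k}\,n_t,\qquad(1-\Pi)^\gamma=\frac{\Gamma(k)}{(k-\theta)^\theta\,\Gamma(k-\theta)} .
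\end{equation}
\end{theorem}

A constant $n$ gives i.i.d.\ growth, which corresponds to the Black--Scholes market of DDHS. But the clock $n$ is essentially free, so exact agreement is compatible with stochastic volatility and time-varying risk premia.

\begin{corollary}\label{cor:any}
Let $\rho\ne0$ and $\alpha>1-\rho$. Let $\Pi\in(0,1)$, and let $m$ be an It\^o process that is bounded above and away from zero. Then there is an endowment for which KM and EZ prices coincide, $c/P=m$, and the timing premium equals $\Pi$.
\end{corollary}

\subsection{Limits of the equivalence}

One might hope that some other time-consistent utility matches the KM agent in all economies. None does.

\begin{theorem}\label{th:cycle}
Let $\rho\ne0$ and $\alpha\ne1-\rho$. There are finitely many endowments $c^1,\dots,c^N$, with KM pricing kernels $\xi^1,\dots,\xi^N$ and with $c^{N+1}=c^1$, such that
\[
\E\int_0^\infty\xi^i_t\,c^{i+1}_t\,dt<\E\int_0^\infty\xi^i_t\,c^i_t\,dt<\infty,\qquad i=1,\dots,N .
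\]
Hence no utility function that increases strictly when consumption is scaled up makes each $c^i$ optimal in its own budget set.
\end{theorem}

The reason is that distant risk changes the KM short rate even over a period in which consumption is riskless; see \eqref{eq:riskless}. Under EZ prices it does not.

\section{Application: Markov economies with long-run risk}\label{sec:markov}

Let the state $Y$ take values in a flat torus $\T$ of any dimension, and let
\[
dY_t=b(Y_t)\,dt+\Sigma(Y_t)\,dW_t,\qquad d\ell_t=\mu(Y_t)\,dt+\sigma(Y_t)\cdot dW_t,\qquad\ell_0=0 .
\]
Write $\cL$ for the generator of $Y$, and define
\[
\cA_qf=\cL f+q\,(\Sigma\sigma\cdot\nabla f+\mu f)+\tfrac12q^2|\sigma|^2f .
\]
Under (C1) below, $\cA_q$ has an algebraically simple principal eigenvalue $\lambda(q)$. Its eigenfunction $e_q$ and adjoint eigenfunction $e_q^*$ are smooth and positive, and we normalize them by $\int e_qe_q^*\,dy=1$. All three can be taken analytic in $q$. Moreover $\lambda(q)=\lim_{t\to\infty} t^{-1}\log\E e^{q\ell_t}$ is convex, and $\lambda''(0)$ is the long-run variance of $\ell$. For a constant $\delta_0>0$, put
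\[
h_q=\log e_q,\qquad\bar\lambda(q)=\frac{\lambda(q)}q,\qquad\nu(q)=\delta_0-\rho\bar\lambda(q),\qquad\psi(q)=-\frac1\rho\log\frac{\nu(q)}{\delta_0}.
\]
Here $\bar\lambda(0)=\lambda'(0)$, and $\psi=\bar\lambda/\delta_0$ if $\rho=0$. For $a<0$, let $[f]=f-\int f\,e_ae_a^*\,dy$, and define
\begin{equation}\label{eq:chi}
\kappa_0=-(a\sigma+\Sigma^{\!\top}\nabla h_a),\qquad\chi^{\KM}=\big[\partial_qh_q|_{q=a}\big],\qquad\chi^{\EZ}=\big[h_a/a\big].
\end{equation}

\begin{theorem}\label{th:markov}
Assume the following conditions.
\begin{itemize}
\item[(C1)] The functions $b,\Sigma,\mu,\sigma$ are smooth on $\T$, and $\Sigma\Sigma^{\!\top}$ is positive definite.
\item[(C2)] $c=e^{\eps\ell}$, $\delta=\eps\delta_0$ and $1-\alpha=a/\eps$, where $\delta_0>0$, $a<0$ and $\rho<1$ are fixed.
\item[(C3)] $\nu(a)>0$ and $\nu(0)>0$.
\end{itemize}
Then, for every $\eps>0$, Theorem~\ref{th:eq} applies, and there is exactly one EZ utility for which $v/c$ is a $C^2$ function of $Y$. As $\eps\downarrow0$, the following hold uniformly in the state, for $i\in\{\KM,\EZ\}$.
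\begin{itemize}
\item[(R1)] The prices of risk satisfy $\kappa^i=\kappa_0+O(\eps)$.
\item[(R2)] The wealth-consumption ratio, the return volatility and the short rate satisfy
\begin{align*}
\log(P^i/c)&=-\log(\eps\nu(a))+\eps\rho\chi^i+O(\eps^2),\\
\sigma^{P,i}&=\eps\,(\sigma+\rho\Sigma^{\!\top}\nabla\chi^i)+O(\eps^2),\\
r^i&=\eps\,\big(\nu(a)+\mu+\rho\cL\chi^i-\kappa_0\cdot(\sigma+\rho\Sigma^{\!\top}\nabla\chi^i)\big)+O(\eps^2).
\end{align*}
\item[(R3)] The timing premium satisfies
\[
\log(1-\Pi)\longrightarrow\psi(a)-\frac1a\int_0^a\psi(q)\,dq .
\]
The limit is strictly negative if $\lambda''(0)>0$.
\item[(R4)] We have $\chi^{\KM}=\chi^{\EZ}$ for all $a$ in some open interval if and only if $\ell+f(Y)$ has constant drift and constant variance rate for some smooth $f$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (C2) mimics long-run risk calibrations. Growth, volatility and discounting are a few percent a year, risk aversion is about ten, and Sharpe ratios are of order one. The theorem gives no error bound for a particular calibration. Condition (C3) keeps lifetime utility and its relevant moments finite.
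\end{remark}

By (R1) and (R3), the two agents price every shock alike in the limit, although only one of them would pay for early resolution. By (R4), valuations and interest rates also agree to first order when the permanent component of consumption is homoskedastic, however predictable growth may be. In general, KM valuations follow the tangent of $q\mapsto h_q$ at $a$, and EZ valuations follow its secant between $0$ and $a$.

\begin{example}
Let $\mu$ be constant, $\Sigma\sigma=0$ and $|\sigma|^2=\sigma_0^2+\iota\,w(y)$, where $w$ has stationary mean zero and $\iota$ is small. Let $\cL f=-w$. First-order perturbation of the eigenfunction gives $h_q=\frac12q^2\iota f+O(\iota^2)$, up to a constant. Hence $\chi^{\KM}=a\iota[f]+O(\iota^2)$ and $\chi^{\EZ}=\frac12a\iota[f]+O(\iota^2)$. For $\rho\ne0$, volatility shocks carry the same price in both models, but to leading order they move the KM wealth-consumption ratio twice as much. The premium that the consumption claim earns for volatility risk is doubled.
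\end{example}

\section{Conclusions and outlook}\label{sec:concl}

Under consistent planning, CRRA-CES Kihlstrom--Mirman preferences give an explicit asset pricing theory. It reproduces Epstein--Zin prices whenever the timing premium is constant, and it reproduces their prices of risk asymptotically in the Markov economies of Section~\ref{sec:markov}. The cost is that its prices, in general, are not those of any single optimizer.

Several questions remain. Our uniqueness statement covers wealth-proportional strategies only. Theorem~\ref{th:class} does not classify the economies in which equivalence holds at one isolated risk aversion. Theorem~\ref{th:markov} assumes a compact state space and continuous paths, so unbounded states and disasters need further work. Finally, the gap between tangent and secant offers a way to test the two models against each other.

\appendix
\section{Proofs}

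\subsection{Proof of Lemma~\ref{lem:mom}}

Let $\rho\ne0$. For $t\le T$,
\[
(1-e^{-\delta})\inf_{s\le T+1}c_s^\rho\le C_t^\rho\le e^{\delta T}C_0^\rho .
\]
By the first inequality, $\sup_{t\le T}C_t^{-\rho}$ and $\sup_{t\le T}|g_t|$ have all moments. The second inequality and H\"older's inequality then give (A$_q$) for $q/\rho<\bar\theta$. If $\rho=0$, use $\sup_{t\le T}|\log C_t|\le\delta e^{\delta T}\int_0^\infty e^{-\delta s}|\log c_s|\,ds$ and $g=\delta\log(C/c)$. \qed

\subsection{Proof of Theorem~\ref{th:eq}}

Put $m^*=\delta-\rho\bar g$. By \eqref{eq:K}, it is a positive It\^o process. Fix a price system and a perturbation $(\pi,m)$, and let $p=\pi-\sigma^P$ and $y=m/\hat m$. We claim that, for almost every $t$,
\begin{equation}\label{eq:var}
\frac{J_t(\mathbf u_h)-J_t(\hat{\mathbf u})}h\longrightarrow K_t\Delta_t\quad\text{in probability},
\end{equation}
where
\[
\Delta=p\cdot(\kappa-\sigma^P+\sigma^K)-\frac\alpha2|p|^2-\hat m(y-1)+m^*\varphi(y).
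\]

\emph{Step 1: the perturbed plan.} Let $N=X^{\mathbf u}/P$, with $N_0=1$. Then
\[
d\log N=\big(p\cdot(\kappa-\sigma^P)-\hat m(y-1)-\tfrac12|p|^2\big)dt+p\cdot dW .
\]
Fix $T>t+h$. The coefficients are bounded, so $Z=\|\log y\|_\infty+2\sup_{s\le T}|\log N_s|$ has all exponential moments. Write $\bar N_s=N_s/N_t$. Under $\mathbf u_h$, consumption is $\tilde c_s=y_s\bar N_sc_s$ on $[t,t+h)$ and $\tilde c_s=\bar N_{t+h}c_s$ afterwards. Its index satisfies $\tilde C_{t+h}=\bar N_{t+h}C_{t+h}$ and $|\log(\tilde C_s/C_s)|\le Z$. By \eqref{eq:KM}, $\tilde C_s/C_s\to1$ uniformly on $[t,t+h]$ as $h\downarrow0$, path by path. From \eqref{eq:g} and the identity $\varphi(xx')=\varphi(x)+x^\rho\varphi(x')$,
\begin{equation}\label{eq:split}
\frac{\tilde C_t^\gamma}\gamma=\frac{\bar N_{t+h}^\gamma C_{t+h}^\gamma}\gamma-\int_t^{t+h}\tilde C_s^\gamma\Big(g_s-(\delta-\rho g_s)\,\varphi\big(y_s\bar N_sC_s/\tilde C_s\big)\Big)ds .
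\end{equation}

\emph{Step 2: the integral.} The integrand in \eqref{eq:split} differs from $C_s^\gamma\big(g_s-(\delta-\rho g_s)\varphi(y_s)\big)$ by a term that tends to zero uniformly on $[t,t+h]$. That term is dominated by $Ae^{AZ}\sup_{s\le T}C_s^\gamma(1+|g_s|)$ for a constant $A$, and this bound is integrable by (A$_\gamma$). The conditional expectation of the integral is therefore
\[
\E_t\int_t^{t+h}K_s\big(\bar g_s-m_s^*\varphi(y_s)\big)\,ds+o(h)\quad\text{in }L^1 .
\]

\emph{Step 3: the first term.} By It\^o's formula, the drift of $N^\gamma K/\gamma$ is
\[
N^\gamma K\Big(\bar g+p\cdot(\kappa-\sigma^P+\sigma^K)-\frac\alpha2|p|^2-\hat m(y-1)\Big).
\]
By (A$_\gamma$) and the inequalities of Doob and Burkholder--Davis--Gundy, the variables $\sup_{s\le T}K_s$, $\int_0^TK|\bar g|\,ds$ and $(\int_0^TK^2|\sigma^K|^2ds)^{1/2}$ have a finite moment of some order greater than one. So the drift is integrable on $[0,T]\times\Omega$, and the local martingale part is a martingale. Now apply Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions to this drift and to the integrand of Step~2. Multiplying the first limit by the $\mathcal F_t$-measurable factor $N_t^{-\gamma}$ and subtracting the second gives \eqref{eq:var}.

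\emph{Step 4: characterization.} By \eqref{eq:var}, a price system is an equilibrium if and only if $\Delta\le0$ almost everywhere for every perturbation. Put $A_1=\kappa-\sigma^P+\sigma^K$ and $A_2=m^*-\hat m$. If $A_1=0$ and $A_2=0$, then
\[
\Delta=-\tfrac\alpha2|p|^2+\hat m\big(\varphi(y)-(y-1)\big)\le0,
\]
because $\varphi$ is concave. Conversely, take $p=2^{-j}A_1$ and $y=1+2^{-j}A_2$. Pointwise, $\Delta=2^{-j}(|A_1|^2+A_2^2)+O(4^{-j})$. At each $(t,\omega)$, choose the least $j$ such that $y>0$, the four quantities defining a perturbation are at most one in size, and $\Delta>0$ unless $(A_1,A_2)=0$. This choice is progressive and defines a perturbation. So in an equilibrium $A_1=0$ and $A_2=0$ almost everywhere.

These two conditions are \eqref{eq:KMprices}. They determine the positive It\^o process $P=c/m^*$ and then $\kappa$, and \eqref{eq:P} determines $r$. The resulting triple is a price system. This proves existence, uniqueness and (R1).

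\emph{Step 5: the kernel.} We have
\begin{equation}\label{eq:xiP}
d(\xi P)=\xi P\,(-m^*dt+\sigma^K\cdot dW).
\end{equation}
Comparing with \eqref{eq:K} gives $\xi_tP_t=P_0(K_t/K_0)\exp(-\int_0^t(m^*+\gamma\bar g)\,ds)$. Since $K/P=\delta c^{\rho-1}K(\gamma-\rho)$, this is (R2). If $\sigma^K$ is bounded, then $\xi P+\int\xi c\,dt$ is a martingale by \eqref{eq:xiP}, and $\E[\xi_TP_T]\le P_0e^{-T\inf m^*}$. Letting $T\to\infty$ proves (R3). \qed

\subsection{Proof of Theorem~\ref{th:premium}}

By \eqref{eq:Pi}, $\Pi$ is constant if and only if $K/v^\gamma$ is constant. By \eqref{eq:K} and \eqref{eq:EZ}, this holds if and only if $\bar g=g^{\EZ}$ and $\sigma^K=\sigma^V$ almost everywhere. These two equalities make \eqref{eq:KMprices} and \eqref{eq:EZprices} identical. Conversely, if $\rho\ne0$, equality of $P$ gives $\bar g=g^{\EZ}$, and equality of $\kappa$ then gives $\sigma^K=\sigma^V$. \qed

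\subsection{Proof of Theorem~\ref{th:class}}

Note that $q\in I$ implies $q-\rho\in I$. Define
\[
F_t(q)=q\log K_t(q-\rho)-(q-\rho)\log K_t(q),\qquad U_t=e^{-\delta t}C_t^\rho=\int_t^\infty H_s\,ds .
\]
We first show that equivalence holds at $\gamma$ if and only if $F_t(\gamma)$ is constant. If it holds, then $K/v^\gamma$ is constant by Theorem~\ref{th:premium}, and equality of $P$ gives
\begin{equation}\label{eq:v}
v^\rho=K(\gamma)/K(\gamma-\rho).
\end{equation}
Hence $F(\gamma)=\rho\log(K/v^\gamma)$ is constant. Conversely, suppose that $F(\gamma)$ is constant, and define $v$ by \eqref{eq:v}. Then $g^{\EZ}=\bar g$, and $v^\gamma$ is a constant multiple of $K$. So $v$ is an EZ utility with constant timing premium, and Theorem~\ref{th:premium} applies.

\emph{(i) implies (iii).} Fix $t$ and use a regular conditional distribution of $C_t$. Almost surely, $q\mapsto F_t(q)-F_0(q)$ is real analytic on $I$ and vanishes on a set with an accumulation point in $I$. It therefore vanishes on $I$. Write $K_j=K(-j\rho)$. Taking $q=-\rho$ and $q=-2\rho$ shows that
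\[
K_2=a_2K_1^2,\qquad K_3=a_3K_1^3
\]
for constants $a_2,a_3>0$. By the Cauchy--Schwarz inequality, $a_3\ge a_2^2$.

Put $\tilde n=\delta c^\rho K_1$ and $\tilde L_t=-\delta t-\log K_{1,t}$, so that $H=\tilde ne^{\tilde L}$. Write $d\tilde L=\tilde\mu\,dt+\varsigma\cdot dW$. For $j=1,2$, the process $e^{-j\tilde L}$ is a constant multiple of $e^{j\delta t}K_j$. By \eqref{eq:K}, its drift per unit of its value is $j\delta c^\rho K_{j+1}/K_j$. Thus
\[
-\tilde\mu+\tfrac12|\varsigma|^2=a_2\tilde n,\qquad-\tilde\mu+|\varsigma|^2=(a_3/a_2)\,\tilde n .
\]
So $\tilde\mu=\mu_0\tilde n$ and $|\varsigma|^2=\tilde\eta^2\tilde n$ for constants $\mu_0$ and $\tilde\eta\ge0$. By L\'evy's theorem, $\varsigma\cdot dW=\tilde\eta\sqrt{\tilde n}\,dB$ for a Brownian motion $B$, which is arbitrary if $\tilde\eta=0$.

On the event $\{\int_0^\infty\tilde n\,dt<\infty\}$, the process $\tilde L$ converges while $U_t\to0$, so $e^{\tilde L_t}/U_t\to\infty$. But $\E[e^{\tilde L_t}/U_t]=1$ for every $t$. By Fatou's lemma, this event is null. The Dambis--Dubins--Schwarz theorem now gives
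\[
U_0=\int_0^\infty\exp(\tilde L_0+\mu_0u+\tilde\eta\beta_u)\,du
\]
for a Brownian motion $\beta$. Since $U_0<\infty$, we must have $\mu_0<0$. Then \eqref{eq:tc} holds with $n=|\mu_0|\tilde n$, $\eta^2=\tilde\eta^2/|\mu_0|$ and $L=\tilde L-\log|\mu_0|$.

\emph{(iii) implies (ii).} The same time change, started at $t$, gives $U_t=e^{L_t}\Xi$, where $\Xi=\int_0^\infty e^{-u+\eta\beta_u}du$ and $\beta$ is a Brownian motion independent of $\mathcal F_t$. Hence
\[
K_t(q)=e^{(\delta t+L_t)q/\rho}\,\E[\Xi^{q/\rho}],
\]
and $F_t(q)$ is constant for every $q\in I$. That (ii) implies (i) is clear.

Finally, let $\eta>0$. By Dufresne (1990), $k/\Xi$ has the gamma law with shape $k=2/\eta^2$ and unit scale. So $\E[\Xi^j]=k^j\Gamma(k-j)/\Gamma(k)$ for $j<k$, and $\E[\Xi^j]=\infty$ otherwise. Inserting this in \eqref{eq:KMprices}, \eqref{eq:v} and \eqref{eq:Pi} gives \eqref{eq:tcprices}. \qed

\subsection{Proof of Corollary~\ref{cor:any}}

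The right side of the second formula in \eqref{eq:tcprices} is continuous in $k>\max(\theta,0)$ and tends to $1$ as $k\to\infty$. Since $\gamma<\rho$, there are three cases. If $\theta<0$ or $\theta>1$, then $\gamma<0$, and the right side tends to $\infty$ as $k\downarrow\max(\theta,0)$. If $0<\theta<1$, then $\gamma>0$, and it tends to $0$. In each case some $k$ yields the given $\Pi$. Define $c$ by \eqref{eq:tc}, with $\eta^2=2/k$ and $n=mk/(k-\theta)$. Lemma~\ref{lem:mom} applies with any $\bar\theta\in(\max(\theta,0),k)$, and Theorem~\ref{th:class} gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:cycle}}

Fix $k>\max(\theta,0)$ and $\eta^2=2/k$. Consider endowments with $H_t=\exp(1-t+\eta(W^1_t-W^1_1))$ for $t\ge1$, and with $H$ smooth, positive and deterministic on $[0,1]$, where $H_1=1$. Lemma~\ref{lem:mom} applies to them. For $t\le1$ we have $U_t=A_t+\Xi$, where $A_t=\int_t^1H_s\,ds$ and $\Xi$ is as above and independent of $\mathcal F_1$. Let $M(x)=\E[(x+\Xi)^\theta]^{1/\theta}$. Then $M''/M$ is $\theta-1$ times the variance of $(x+\Xi)^{-1}$ under the law tilted by $(x+\Xi)^\theta$. Since $\theta\ne1$, the function $M''$ has a strict constant sign.

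On $[0,1]$ we have $\sigma^K=0$ and $c/P=HM'(A)/M(A)=-\frac d{dt}\log M(A)$. By \eqref{eq:xiP},
\begin{equation}\label{eq:riskless}
\xi_tc_t/P_0=H_t\,M'(A_t)/M(A_0),\qquad t\le1 .
\end{equation}
After time $1$, both $\sigma^K$ and $c/P$ are constant. So $P_0=\E\int_0^\infty\xi_t c_t\,dt$ by (R3) of Theorem~\ref{th:eq}.

Let $\zeta\ne0$ be smooth with compact support in $(0,1)$. For a small $\iota>0$ and $s\in\R/2\pi\mathbb Z$, define an endowment $c^s$ of the above type by
\[
A^s_t=1-t+\iota\,\zeta(t)\cos(s-t),\qquad H^s_t=-\partial_tA^s_t,\qquad t\le 1 .
\]
Let $D(s,s')$ be the cost of $c^{s'}$ at the prices $\xi^s$, divided by $P_0^s$. The endowments agree after time $1$, so
\[
D(s,s')=1+\frac1{P_0^s}\int_0^1\xi^s_t\,(c^{s'}_t-c^s_t)\,dt ,
\]
which is smooth in $(s,s')$. By \eqref{eq:riskless},
\[
\omega(s):=\partial_{s'}D(s,s')\big|_{s'=s}=\frac1{\rho M(1)}\int_0^1M'(A^s_t)\,\partial_sH^s_t\,dt .
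\]
Here $\partial_sH^s_t=\iota\,(\zeta'(t)\sin(s-t)-\zeta(t)\cos(s-t))$. Expanding $M'$ around $1-t$ gives
\[
\int_0^{2\pi}\omega(s)\,ds=-\frac{\pi\iota^2}{\rho M(1)}\int_0^1M''(1-t)\,\zeta(t)^2\,dt+O(\iota^3),
\]
which is nonzero for small $\iota$. After reversing the loop if necessary, the mean $\bar\omega$ of $\omega$ is negative.

Multiply $c^s$ by the periodic factor $\exp\int_0^s(\bar\omega-\omega)$. This leaves $\xi^s$ unchanged. For the new loop, $D(s,s)=1$ and $\partial_{s'}D(s,s')|_{s'=s}=\bar\omega<0$ for all $s$. By compactness, $D(s,s+2\pi/N)<1$ for all $s$ once $N$ is large. The endowments at $s=2\pi i/N$ form the required cycle.

For the last assertion, note that a slightly scaled-up $c^{i+1}$ is affordable when $c^i$ is chosen. So $c^i$ would have strictly higher utility than $c^{i+1}$ for every $i$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{th:markov}}

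The function $\bar\lambda$ is nondecreasing, so $\nu$ is monotone. By (C3), $\nu>0$ on an open interval $Q\supset[a,0]$. Let $\E_y$ denote expectation given $Y_0=y$, and put
\[
S=\eps^{-1}\log C_0,\qquad\cK_q(y)=\E_y[e^{qS}],\qquad G(S)=\frac{g_0}\eps=\delta_0\,\frac{1-e^{-\rho\eps S}}\rho ,
\]
where $G(S)=\delta_0\eps S$ if $\rho=0$. From Step~3 on, $O(\eps^j)$ for a function on $\T$ means a bound in every $C^k$ norm. Constants denoted by $A$ do not depend on $\eps$ in Steps~3 and~4.

\emph{Step 1: moments.} Let $\rho\ne0$. All negative moments of $C_0^\rho$ are bounded in $y$, as in the proof of Lemma~\ref{lem:mom}. Let $q\in Q$ with $j=q/(\rho\eps)>0$. We have
\[
C_0^\rho\le\delta\sum_{i\ge0}e^{-\delta i}\sup_{i\le s\le i+1}e^{\rho\eps\ell_s}.
\]
The eigenfunction gives $\E_ye^{q\ell_t}\le Ae^{\lambda(q)t}$. So the $j$th moment of the $i$th term is at most a constant times $e^{i(\lambda(q)-j\delta)}=e^{-ij\eps\nu(q)}$. By Minkowski's inequality if $j\ge1$, and by subadditivity if $j<1$, the function $\cK_q$ is bounded. It follows that $\cK_{q-i\rho\eps}$ is bounded for all $q\in Q$ and $i\ge0$. Since $Q$ is open and contains $a$ and $0$, Lemma~\ref{lem:mom} gives (A$_\gamma$) and (A$_{\gamma-\rho}$).

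If $\rho=0$, the variables $\ell_s$ are sub-Gaussian with norm $O(1+s)$, uniformly in $y$. Then every $\cK_q$ is bounded, and Lemma~\ref{lem:mom} applies again.

\emph{Step 2: a centered hierarchy.} Let $q$ be one of the exponents in Step~1. By the Markov property, $K_t(q/\eps)=e^{q\ell_t}\cK_q(Y_t)$. The operators $f\mapsto\E_y[e^{q\ell_t}f(Y_t)]$ form the semigroup generated by $\cA_q$ on $L^2(\T)$. Taking expectations in the integrated form of \eqref{eq:K} therefore shows that $\cK_q\in H^2(\T)$ and
\begin{equation}\label{eq:FK}
\cA_q\cK_q=q\,\E_y[e^{qS}G(S)] .
\end{equation}

Fix $q\in Q\setminus\{0\}$ and drop it from $\cA,\lambda,\bar\lambda,\nu,e,e^*$. Write $\cA'=\partial_q\cA_q$, a first-order operator, and $u[f]=\E_y[e^{qS}f(S)]$. Since $\cA_{q+w}=\cA+w\cA'+\frac12w^2|\sigma|^2$, equation \eqref{eq:FK} at $q+w$ is the case $f(S)=e^{wS}$ of
\[
\cA u[f]+\cA'u[f']+\tfrac12|\sigma|^2u[f'']=u[(qf+f')G].
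\]
This identity extends to all polynomials $f$ in $G$. For $\rho\ne0$ we use linearity, and for $\rho=0$ we differentiate in $w$, in the sense of distributions.

Let $z=G(S)-\bar\lambda$, so that $dz/dS=\eps(\nu-\rho z)$. With $\langle\cdot,\cdot\rangle$ the $L^2(\T)$ pairing, put $u_j=u[z^j]/\langle e^*,\cK_q\rangle$. Taking $f=z^j$ gives, for $j\ge0$,
\begin{equation}\label{eq:hier}
\begin{aligned}
(\cA-\lambda)u_j={}&q\,u_{j+1}-j\eps(\cA'-\bar\lambda)(\nu u_{j-1}-\rho u_j)+j\eps(\nu u_j-\rho u_{j+1})\\
&-\tfrac12\eps^2|\sigma|^2\big(j(j-1)\nu^2u_{j-2}-j(2j-1)\nu\rho\,u_{j-1}+j^2\rho^2u_j\big).
\end{aligned}
\end{equation}

\emph{Step 3: concentration.} The system \eqref{eq:hier} is not closed, but positivity controls it. Let $b_j=\langle e^*,u[|z|^j]\rangle/\langle e^*,\cK_q\rangle$. These are the absolute moments of $z$ under a probability measure, and they are finite by Step~1. Pair \eqref{eq:hier} with $e^*$. The left side vanishes. Moreover $|\langle e^*,\cA'u_i\rangle|\le Ab_i$ by integration by parts, since $e^*$ is smooth and positive. For odd $j$ we have $\langle e^*,u_{j+1}\rangle=b_{j+1}$, and therefore
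\[
|q|\,b_{j+1}\le A\eps\,(b_{j-1}+b_j+b_{j+1})+A\eps^2b_{j-2},
\]
where the last term is absent for $j=1$. Let $x=b_{j+1}^{1/(j+1)}$. By Jensen's inequality, $b_i\le x^i$ for $i\le j+1$. For small $\eps$ we obtain $x^3\le A(\eps x+\eps x^2+\eps^2)$, so $x\le A\sqrt\eps$. Thus $\|u_j\|_{L^1}\le A_j\eps^{j/2}$ for every $j$.

\emph{Step 4: regularity.} The space $L^1(\T)$ embeds in $H^s(\T)$ for $s$ sufficiently negative. Suppose that $\|u_j\|_{H^s}\le A_j\eps^{j/2}$ for all $j$. Then the right side of \eqref{eq:hier} is of order $\eps^{(j+1)/2}$ in $H^{s-1}$. Elliptic regularity gives
\[
\|u_j\|_{H^{s+1}}\le A\big(\|(\cA-\lambda)u_j\|_{H^{s-1}}+\|u_j\|_{H^s}\big),
\]
so the same bounds hold in $H^{s+1}$. By induction, $u_j=O(\eps^{j/2})$. Write $u^\perp=u-\langle e^*,u\rangle e$. Since $\lambda$ is simple, $\|u^\perp\|_{H^{s+1}}\le A\|(\cA-\lambda)u\|_{H^{s-1}}$. Hence
\begin{equation}\label{eq:perp}
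u_j^\perp=O(\eps^{(j+1)/2}).
\end{equation}

\emph{Step 5: the tangent.} For $j=0$, \eqref{eq:hier} reads $(\cA-\lambda)u_0=qu_1$. So $\langle e^*,u_1\rangle=0$. By \eqref{eq:perp}, $u_1=O(\eps)$, and therefore $u_0=e+O(\eps)$.

For $j=2$, it reads $(\cA-\lambda)u_2=qu_3+O(\eps^2)$. So $\langle e^*,u_3\rangle=O(\eps^2)$. By \eqref{eq:perp}, $u_3=O(\eps^2)$, and therefore $u_2^\perp=O(\eps^2)$.

For $j=1$, it now reads
\[
(\cA-\lambda)u_1=q\langle e^*,u_2\rangle e-\eps\nu(\cA'-\bar\lambda)e+O(\eps^2).
\]
Differentiating the eigenvalue equation gives $(\cA-\lambda)\partial_qe=(\lambda'-\cA')e$. So $(\cA-\lambda)(u_1-\eps\nu\,\partial_qe)$ is a multiple of $e$ plus $O(\eps^2)$. Pairing with $e^*$ shows that this multiple is $O(\eps^2)$. Hence $u_1=\eps\nu(\partial_qe)^\perp+O(\eps^2)$.

Take $q=a$. Then $K=e^{a\ell}\cK_a(Y)$ and $\bar g/\eps=\bar\lambda+u_1/u_0$. We have shown that
\begin{equation}\label{eq:KMexp}
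\bar g/\eps=\bar\lambda(a)+\eps\nu(a)\chi^{\KM}+O(\eps^2),\qquad\sigma^K=-\kappa_0+O(\eps).
\end{equation}

\emph{Step 6: the secant.} Keep $q=a$ and write $h=h_a$. Seek $v$ in the form
\[
\log(v/c)=\psi(a)+\eps\,(h/a+w)(Y).
\]
Put $f=e^{aw}$ and $\tilde\cL=\cL-\Sigma\kappa_0\cdot\nabla$, so that $(\cA-\lambda)(ef)=e\,\tilde\cL f$. Then \eqref{eq:EZ} is equivalent to
\begin{equation}\label{eq:EZpde}
\tilde\cL f=a\nu f\,\phi_\eps(h/a+w),\qquad\phi_\eps(x)=\frac{1-e^{-\rho\eps x}}\rho ,
\end{equation}
with $\phi_\eps(x)=\eps x$ if $\rho=0$. Also $g^{\EZ}/\eps=\bar\lambda+\nu\phi_\eps(h/a+w)$.

The constants $e^{-\|h\|_\infty}$ and $e^{\|h\|_\infty}$ are a subsolution and a supersolution of \eqref{eq:EZpde}. So a smooth solution $f$ exists between them. In terms of $w$, the equation is
\[
\tilde\cL w+\tfrac a2|\Sigma^{\!\top}\nabla w|^2=\nu\phi_\eps(h/a+w).
\]
Since $\phi_\eps$ is strictly increasing, evaluating at a maximum of the difference of two solutions proves uniqueness.

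The right side of \eqref{eq:EZpde} is uniformly of order $\eps$. By $L^p$ and Schauder estimates, $f$ differs from a constant by $O(\eps)$, and hence so does $w$. Integrating \eqref{eq:EZpde} against the invariant density $ee^*$ of $\tilde\cL$ gives $\int(h/a+w)\,ee^*dy=O(\eps)$. Thus $h/a+w=\chi^{\EZ}+O(\eps)$, and
\begin{equation}\label{eq:EZexp}
g^{\EZ}/\eps=\bar\lambda(a)+\eps\nu(a)\chi^{\EZ}+O(\eps^2),\qquad\sigma^V=-\kappa_0+O(\eps).
\end{equation}

\emph{Proof of (R1) and (R2).} Insert \eqref{eq:KMexp} in \eqref{eq:KMprices}, and \eqref{eq:EZexp} in \eqref{eq:EZprices}. In both models,
\[
c/P^i=\eps\nu(a)\big(1-\eps\rho\chi^i+O(\eps^2)\big).
\]
The error is controlled in $C^2$, so It\^o's formula gives $\sigma^{P,i}$ and then $\kappa^i$. Equation \eqref{eq:P} gives $r^i$.

\emph{Proof of (R3).} Fix $y$ and let $\Lambda(q)=\eps\log\cK_q(y)$. For $q\in Q\setminus\{0\}$, Steps~4 and~5 give $u_2/u_0=O(\eps)$. So under the law tilted by $e^{qS}$, we have $z\to0$ in probability, which means that $\eps S\to\psi(q)$ in probability. Since $\Lambda(q')-\Lambda(q)$ is $\eps$ times the logarithm of the tilted expectation of $e^{(q'-q)S}$,
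\begin{equation}\label{eq:subgrad}
\liminf_{\eps\downarrow0}\big(\Lambda(q')-\Lambda(q)\big)\ge(q'-q)\psi(q),\qquad q'\in Q .
\end{equation}
Let $a<q_0<0$. Applying \eqref{eq:subgrad} in both directions along fine partitions of $[a,q_0]$ shows that $\Lambda(a)-\Lambda(q_0)\to\int_{q_0}^a\psi$. For $q_0$ near zero, we use \eqref{eq:subgrad} with $q'=0$ and $q=\pm q_0$, and the Cauchy--Schwarz inequality $\Lambda(q_0)+\Lambda(-q_0)\ge0$. This gives
\[
q_0\psi(-q_0)-o(1)\le\Lambda(q_0)\le q_0\psi(q_0)+o(1).
\]
Letting $q_0\uparrow0$ yields $\Lambda(a)\to\int_0^a\psi$. The convergence is uniform in $y$, because $u_0=e+O(\eps)$.

Now $\log(1-\Pi)=\log(v/c)-\Lambda(a)/a$, and $\log(v/c)\to\psi(a)$ by Step~6. This proves the formula. The function $\psi$ is a strictly increasing function of $\bar\lambda$. If $\lambda''(0)>0$, then $\bar\lambda$ is nondecreasing and not constant on $[a,0]$, so the limit is negative.

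\emph{Proof of (R4).} Normalize $h_q(y_0)=0$ at some point $y_0$. Equality of the two functions $\chi^i$ on an interval means that $\partial_qh_q=h_q/q$ there, that is, $h_q=qf$ for a smooth $f$. The eigenvalue equation then reads
\[
\lambda(q)=q\,(\mu+\cL f)+\tfrac12q^2\,|\sigma+\Sigma^{\!\top}\nabla f|^2
\]
on that interval. So $\mu+\cL f$ and $|\sigma+\Sigma^{\!\top}\nabla f|^2$ are constant. These are the drift and the variance rate of $\ell+f(Y)$. Conversely, if both are constant, then $e^{qf}$ is the principal eigenfunction for every $q$, and $\chi^{\KM}=\chi^{\EZ}=[f]$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Andries, M., Eisenbach, T., Schmalz, M. (2024). Horizon-dependent risk aversion and the timing and pricing of uncertainty. \emph{Review of Financial Studies} 37.
\item Bansal, R., Yaron, A. (2004). Risks for the long run: A potential resolution of asset pricing puzzles. \emph{Journal of Finance} 59.
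\item Bj\"ork, T., Khapko, M., Murgoci, A. (2021). \emph{Time-Inconsistent Control Theory with Finance Applications}. Springer.
\item Borovi\v{c}ka, J., Hansen, L.\,P. (2014). Examining macroeconomic models through the lens of asset pricing. \emph{Journal of Econometrics} 183.
\item Borovi\v{c}ka, J., Stachurski, J. (2020). Necessary and sufficient conditions for existence and uniqueness of recursive utilities. \emph{Journal of Finance} 75.
\item De Gennaro Aquino, L., Desmettre, S., Havrylenko, Y., Steffensen, M. (2024). Equilibrium control theory for Kihlstrom--Mirman preferences in continuous time. arXiv:2407.16525, revised 2026.
\item Duffie, D., Epstein, L. (1992a). Stochastic differential utility. \emph{Econometrica} 60.
\item Duffie, D., Epstein, L. (1992b). Asset pricing with stochastic differential utility. \emph{Review of Financial Studies} 5.
\item Duffie, D., Skiadas, C. (1994). Continuous-time security pricing: A utility gradient approach. \emph{Journal of Mathematical Economics} 23.
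\item Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scandinavian Actuarial Journal}.
\item Echenique, F., Tserenjigmid, G. (2023). Revealed preferences for dynamically inconsistent models. arXiv:2305.14125.
\item Eden, B. (2005). Substitution and risk aversion: Is risk aversion important for understanding asset prices? Working paper.
\item Ekeland, I., Pirvu, T. (2008). Investment and consumption without commitment. \emph{Mathematics and Financial Economics} 2.
\item Epstein, L., Farhi, E., Strzalecki, T. (2014). How much would you pay to resolve long-run risk? \emph{American Economic Review} 104.
\item Epstein, L., Zin, S. (1989). Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework. \emph{Econometrica} 57.
\item Fleming, W., McEneaney, W. (1995). Risk-sensitive control on an infinite time horizon. \emph{SIAM Journal on Control and Optimization} 33.
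\item Hansen, L.\,P., Scheinkman, J. (2009). Long-term risk: An operator approach. \emph{Econometrica} 77.
\item Hansen, L.\,P., Scheinkman, J. (2012). Recursive utility in a Markov environment with stochastic growth. \emph{Proceedings of the National Academy of Sciences} 109.
\item Hurwicz, L., Richter, M. (1979). Ville axioms and consumer theory. \emph{Econometrica} 47.
\item Kihlstrom, R. (2009). Risk aversion and the elasticity of substitution in general dynamic portfolio theory: Consistent planning by forward looking, expected utility maximizing investors. \emph{Journal of Mathematical Economics} 45.
\item Kihlstrom, R., Mirman, L. (1974). Risk aversion with many commodities. \emph{Journal of Economic Theory} 8.
\item Kubler, F., Selden, L., Wei, X. Time consistency, temporal resolution indifference and the separation of time and risk. Manuscript, \emph{Theoretical Economics}.
\item Luttmer, E., Mariotti, T. (2003). Subjective discounting in an exchange economy. \emph{Journal of Political Economy} 111.
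\item Stanca, L. (2023). Recursive preferences, correlation aversion, and the temporal resolution of uncertainty. arXiv:2304.04599.
\end{list}

\end{document}
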